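# On the Galois Group of Pseudoconvex Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly pseudoconvex rational function of $n\ge 5$ variables is fixed and minimized over a variable affine subspace of dimension $k$, with $1\le k\le n-2$. The optimal solution is an algebraic function of the constraints. Its Galois group is proved to be the full symmetric group, with exactly one family of exceptions. Up to a complex projective change of variables and a transformation of its values, an exceptional function is the sum of a quadratic fractional function and an odd function of its denominator, and its group consists of signed permutations. Hence the optimal solution can be written by radicals if and only if its degree is at most 4, or the function is exceptional and the degree is 6 or 8. No genericity is required of the objective function. The results extend to strictly pseudoconvex analytic functions whose partial derivatives have rational ratios, and they fail for $k=n-1$.

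**AMS Subject Classifications:** 90C32, 90C26, 12F10, 32S65

**Key words:** Generalized convexity, Fractional programming, Galois group, Solvability by radicals

## 1. Introduction

A large part of fractional programming is concerned with objective functions which can be minimized exactly, in finitely many steps, over any polyhedron (see for example [7]). The simplest are the pseudolinear ones, whose optima over polytopes are found at vertices. Cambini and Carosi [6] gave a canonical form for the pseudolinear quadratic fractional functions, extended it to their sums with linear functions, and reduced the corresponding problems to linear ones.

For a strictly pseudoconvex function the optimal solution may lie inside a face of positive dimension. An exact method must then compute the minimizer $x(\Lambda)$ on the affine hull $\Lambda$ of that face. For a quadratic fractional function one square root is enough. It is natural to ask which other objective functions admit a formula for $x(\Lambda)$. The answer is governed by the Galois group of $x(\Lambda)$, regarded as an algebraic function of the constraints.

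Galois groups have been used to exclude formulas for particular problems, as in Bajaj's work on the Weber problem [2]. The degree of the optimal solution is known for generic polynomial programs [12] and has been studied for other classes in [11]. Esterov [8] determined which sparse systems with generic coefficients are solvable by radicals. For a fixed objective function, the degrees considered here are the polar degrees of its foliation by level sets [9]. The case of hyperplanes $\Lambda$ is studied in [3], where foliations with very small Galois groups are described. These results do not determine the group of an arbitrary fixed objective function.

In this paper we determine it for subspaces of codimension at least two. Let $f$ be a rational function of $n\ge5$ variables, strictly pseudoconvex on some open convex set, and let $1\le\dim\Lambda\le n-2$. We prove that exactly one of the following holds:

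- the Galois group of $x(\Lambda)$ is the full symmetric group;
- after a complex projective change of variables, $f$ is a rational function of
$$\frac{Q(x)}{b(x)}+\psi(b(x)),\tag{1}$$
where $Q$ is quadratic, $b$ is affine, and $\psi$ is an odd rational function not of the form $\alpha b+\beta/b$. In this case the group consists of signed permutations.

Thus an enlargement of the quadratic fractional class accounts for all the hidden symmetries of these problems. In particular, a formula by radicals can exist only if $x(\Lambda)$ has degree at most 8, whatever the degree of $f$, and this bound is attained.

Following the method of Harris [10], we look for a transposition in the monodromy group. It is provided by a line having a flex on a level set of $f$, unless such lines always have a second flex. The main work is to show that this last property forces the form (1).

## 2. Preliminary results

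Throughout the paper $A\subseteq\mathbb R^n$ is an open convex set, $n\ge5$, $1\le k\le n-2$, and we assume:

(A1) $f$ is real analytic and strictly pseudoconvex on $A$, that is, $y\ne x$ and $f(y)\le f(x)$ imply $\nabla f(x)^T(y-x)<0$;

(A2) $\nabla f$ is proportional to a vector of rational functions.

Condition (A2) holds for rational functions, for products of real powers of polynomials, and for sums of a rational function and logarithms of polynomials.

Near a point where $\nabla f\ne0$, the level set is the graph over its tangent hyperplane of a function $\varphi$ with $\varphi(z)>\varphi(0)=0$ for $z\neq0$. For small $\varepsilon>0$, the function $\varphi-\varepsilon\|z\|^2$ has an interior minimum on a small ball, and there $\nabla^2\varphi$ is positive definite. Replacing $A$ by a suitable ball, we may therefore assume that for all $x\in A$
$$\nabla f(x)\ne0,\qquad \nabla f(x)^Tv=0,\ v\ne0\ \Rightarrow\ v^T\nabla^2f(x)v>0.\tag{2}$$
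The $k$-dimensional affine subspaces $\Lambda$ on which $f$ has a critical point in $A$ form an open set. This point is the unique minimizer $x(\Lambda)$ on $\Lambda\cap A$, and it is analytic in $\Lambda$.

We now pass to complex numbers. "Generic" means outside a proper algebraic subset. Let $V=\mathbb C^{n+1}$ and represent $x$ by $X=(1,x)$. By (A2), the tangent hyperplane $H_x$ to the level set is given by a homogeneous polynomial map $h:V\to V^*$ with coprime components. The set $\Sigma=\{h=0\}\subset\mathbb P^n$ has codimension at least 2.

By the Frobenius theorem, near any point outside $\Sigma$ there is a holomorphic function with nonzero differential whose level sets, called *leaves*, are tangent to the $H_x$. We still denote any such function by $f$. In an affine chart we write
$$T_x=\ker df(x),\qquad q=D^2f(x),\qquad c=D^3f(x).$$
A point $x\notin\Sigma$ is *regular* if $q$ is nondegenerate on $T_x$. By (2), a generic point is regular.

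Let $\mathcal G$ be the Grassmannian of $k$-planes $\Lambda\subset\mathbb P^n$, and let $\hat\Lambda\subset V$ be the linear space over $\Lambda$. The variety
$$Z^\circ=\{(x,\Lambda):x\notin\Sigma,\ x\in\Lambda\subset H_x\}$$
is smooth and irreducible, and has the dimension of $\mathcal G$. Choose a smooth projective variety $\Gamma$ with a birational morphism to $\mathbb P^n$, which is an isomorphism outside $\Sigma$ and on which $x\mapsto H_x$ extends to a morphism. Then $Z^\circ$ extends to a Grassmann bundle $Z\to\Gamma$, with a projection $\rho:Z\to\mathcal G$.

The minimizer $x(\Lambda)$ is a branch of $\rho^{-1}$. Its *degree* $\delta_k$ is the degree of $\rho$. Its *Galois group* $G_k$ is that of the normal closure of $\mathbb C(Z)$ over $\mathbb C(\mathcal G)$, acting transitively on the $\delta_k$ branches. We use the following classical facts.

PROPOSITION 1.

(i) [10] *The Galois group of a generically finite dominant map of complex varieties equals its monodromy group.*

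(ii) [1, Chapter III] *The intersections of an irreducible plane curve of degree $d\ge2$ with a generic line have monodromy group $S_d$. A small loop around a generic tangent line gives a transposition.*

(iii) [4, Chapter IX] *A holomorphic function on a polydisc which is rational in each variable separately is rational.*

We identify the cotangent space of $\mathcal G$ at $\Lambda$ with $\hat\Lambda\otimes\hat\Lambda^\perp$, so that covectors have a rank.

LEMMA 2. *The map $\rho$ is ramified at $(x,\Lambda)\in Z^\circ$ if and only if $q$ is degenerate on the directions of $\Lambda$. If $w\ne0$ is in the kernel of this restriction, the nonzero covector*
$$\xi=X\otimes q(w,\cdot)+w\otimes df\tag{3}$$
*vanishes on the image of $d\rho$. It has rank two if and only if $q(w,\cdot)\ne0$ on $T_x$. In that case its left factors span the line $x+\mathbb Cw$.*

*Proof.* A first order displacement of $\Lambda$ is given by an affine map $\phi:\Lambda\to\mathbb C^n$, with linear part $\phi'$. The critical point follows it with velocity $\phi(x)+\zeta$, where $\zeta$ is parallel to $\Lambda$, if and only if
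$$q(\phi(x)+\zeta,u)+df(\phi'(u))=0$$
for all $u$ parallel to $\Lambda$. This proves the first statement, and $u=w$ gives (3). The rest is immediate. □

The case $\lambda\equiv0$ of the next lemma is the classical theorem of Maschke, Pick and Berwald (see [13]). We need both cases.

LEMMA 3. *Suppose that, near a regular point,*
$$c(u,u,u)=\lambda(u)^3+q(u,u)\beta(u)\qquad\forall u\in T_x,\tag{4}$$
*where the linear forms $\lambda,\beta$ are holomorphic in $x$.*

(i) *If $\lambda\equiv0$, each leaf lies in a nonsingular quadric.*

(ii) *If $\lambda\ne0$, there are a nonsingular quadratic form $Q_x$ and a linear form $\pi_x$ on $V$, holomorphic in $x$, with the following properties. The restriction of $Q_x$ to the leaf through $x$ vanishes to order three at $x$. The form $\pi_x$ vanishes at $X$ and restricts on $T_x$ to a nonzero multiple of $\lambda$. Along each leaf,*
$$dQ=\lambda\,\pi^2.\tag{5}$$

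*Proof.* All differentials are taken along a leaf. Extend $\beta$ linearly and homogenize the quadratic function
$$Q_x(x+u)=2\,df(u)\,\bigl(1-\beta(u)/3\bigr)+q(u,u).$$
It is nonsingular, and on the leaf it equals $-\lambda(u)^3/3+O(|u|^4)$. Normalize $h$ to be the affine function $x+u\mapsto df(u)$. Let $\pi$ extend $\lambda$, with $\pi(X)=0$; in case (i) take $\pi=0$. Put $E=\langle h,\pi\rangle$.

For $w\in T_x$, the derivative $dQ(w)$ restricts to the leaf as $\lambda(w)\lambda(u)^2+O(|u|^3)$. After subtracting a multiple of $Q$ it is singular at $X$ and equals $\lambda(w)\pi^2$ on $H_x$. Hence
$$dQ=aQ+\lambda\pi^2+h\eta,$$
where $a$ is a scalar 1-form and $\eta$ is a $V^*$-valued 1-form. Taking the exterior derivative and restricting the quadratic forms to $E^\perp$ gives
$$da\;Q+dh\wedge\eta=0.\tag{6}$$

Now $dh(w)(u)=q(w,u)$ and $\dim\ker\lambda\ge n-2\ge3$. So for generic $w,w'\in T_x$ there is $u\in\ker\lambda$ with $q(w,u)=q(w',u)=0$ and $q(u,u)\ne0$. Evaluating (6) on these vectors gives $da=0$. Rescaling $Q$ and $\pi$, we may assume $a=0$.

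Then (6) says that $dh(w)\eta(w')=dh(w')\eta(w)$ modulo $E$. Since $dh$ has rank at least 3 modulo $E$, unique factorization gives $\eta\equiv\kappa\,dh$ modulo $E$, for a function $\kappa$. Replacing $Q$ by $Q-\kappa h^2/2$ preserves nonsingularity and the order of contact, and yields
$$dQ=\lambda\pi^2+\alpha\,\pi h+\gamma h^2$$
with scalar 1-forms $\alpha,\gamma$.

In case (ii), differentiating again gives, modulo $E$,
$$2\,d\pi\wedge\lambda+dh\wedge\alpha=0,\qquad d\pi\wedge\alpha+2\,dh\wedge\gamma=0.$$
The first equation implies $dh\wedge\alpha\wedge\lambda=0$. As $dh$ has rank at least 3, we get $\alpha\wedge\lambda=0$. Adding a multiple of $h$ to $\pi$ therefore makes $\alpha=0$, and then the second equation gives $\gamma=0$. In case (i) we obtain $dh\wedge\gamma=0$ directly, so $dQ=0$. All the choices can be made holomorphically across the leaves. □

## 3. Monodromy of the Optimal Solution

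We first deal with level sets which are quadrics.

LEMMA 4. *Suppose that, at generic points, $c(v,v,v)=0$ for all $v\in T_x$ with $q(v,v)=0$. Then $G_k=S_{\delta_k}$.*

*Proof.* Since $q$ is irreducible on $T_x$, (4) holds with $\lambda\equiv0$, and the leaves lie in nonsingular quadrics. Two of these quadrics can meet only in $\Sigma$. Fix one of them, $Q_1$. The others cut on it only finitely many different divisors, so infinitely many belong to one pencil $Q_2-tQ_1$. Then $h\wedge d(Q_2/Q_1)$ vanishes on infinitely many hypersurfaces, and we may take $f=Q_2/Q_1$.

Let $\Lambda$ be generic and let $M\supset\hat\Lambda$ be a generic linear space of dimension $k+2$. It suffices to obtain all permutations by moving $\hat\Lambda$ among the hyperplanes of $M$. On $M$ write $Q_1=\langle\cdot,\cdot\rangle$, $Q_2=\langle\cdot,B\,\cdot\rangle$ and $\hat\Lambda=z^\perp$. Let $\mu$ be the minimal polynomial of the self-adjoint map $B$, of degree $e+1$, and put
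$$N_z(t)=\mu(t)\,\langle z,(t-B)^{-1}z\rangle .$$
This is a polynomial of degree at most $e$.

Let $X$ be one of the $\delta_k$ critical points, with value $t$. Then $(t-B)X$ is a multiple of $z$, nonzero because $M\not\subset H_x$. The form $tQ_1-Q_2$ has kernel $\mathbb CX$ on $\hat\Lambda$, so it is nondegenerate on $M$. Hence $X$ is proportional to $(t-B)^{-1}z$ and $N_z(t)=0$. Conversely, every simple root of $N_z$ which is not a root of $\mu$ gives a critical point in this way.

If $\mu(\tau)=0$, then $N_z(\tau)=\langle z,\mu_\tau(B)z\rangle$ with $\mu_\tau=\mu/(t-\tau)$. This is a nonzero quadratic form in $z$, so $N_z$ is prime to $\mu$ for generic $z$. For any polynomial $p$ we have
$$N_{p(B)z}\equiv p^2N_z\pmod\mu .$$
Squaring is a surjective local isomorphism of the group of units of $\mathbb C[t]/(\mu)$. Therefore $z\mapsto N_z$ has a local section at every polynomial of degree $e$ prime to $\mu$. Choose $(t-\tau)^e$ with $\mu(\tau)\ne0$. The polynomials near it realize all permutations of their $e$ roots. □

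From now until Theorem 13 we assume that the hypothesis of Lemma 4 fails.

Let $R_k\subset Z$ be the closure of the set of pairs $(x,\Lambda)$ with $x$ regular and $q$ degenerate on $\Lambda$. Since $k\le n-2$, it is an irreducible hypersurface. At its generic point the kernel is spanned by a generic isotropic vector $w\in T_x$, so $c(w,w,w)\ne0$. By the splitting lemma the critical equations reduce there to $t^2=\varepsilon(\Lambda)$, and $d\varepsilon\ne0$ because $Z^\circ$ is smooth. Thus $\rho$ has a simple fold. The image $\mathcal C_k=\rho(R_k)$ is an irreducible hypersurface, whose generic conormal (3) has rank two.

For $k=1$, a generic point of $R_1$ is a line $\ell$ together with a *flex* $x$, that is, a double zero of the derivative of $f|_\ell$. Let $\nu$ be the degree of $R_1\to\mathcal C_1$.

LEMMA 5. *The monodromy $\sigma\in G_k$ around a generic point of $\mathcal C_k$ is a product of at least one and at most $\nu$ disjoint transpositions.*

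*Proof.* We first show that a generic $\ell\in\mathcal C_1$ misses $\Sigma$. The lines meeting a given component of $\Sigma$ form a proper irreducible subvariety of the space of lines. If it contained $\mathcal C_1$, it would equal $\mathcal C_1$. Then $\mathcal C_1$ would contain all lines through some point of $\ell$, and its conormal at $\ell$ would have rank one, a contradiction.

Let $\Lambda\in\mathcal C_k$ be generic, with conormal $\xi$. The line $\ell$ spanned by the left factors of $\xi$ is generic in $\mathcal C_1$. The fibre $\rho^{-1}(\Lambda)$ is finite. Each ramified point $z$ in it is a generic point of a component $R'$ of the ramification divisor with $\rho(R')=\mathcal C_k$, and the image of $d\rho_z$ is $\ker\xi$.

Let $z$ lie over the point $y=[Y]$ and the hyperplane $K$. Then $\xi$ vanishes on all displacements which preserve $y\in\Lambda\subset K$. Hence $\xi=Y\otimes a+b\otimes K$ for some $a,b$. Since $\xi$ has rank two, $y\in\ell$. In particular $y\notin\Sigma$, and Lemma 2 applies at $z$.

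It follows that the kernel of $q_y$ on $\Lambda$ is the direction of $\ell$, and that this direction is not in the kernel of $q_y$ on $T_y$. So $q_y$ has rank at least $k+1$ on $T_y$, and $\rho$ is unramified at the generic point of the fibre of $Z$ over $y$. Therefore $R'$ is not the inverse image of a hypersurface of $\Gamma$. It must dominate $\Gamma$, which means that $R'=R_k$.

Thus every ramified point over $\Lambda$ is a simple fold, and distinct ones give distinct points $(y,\ell)\in R_1$. □

LEMMA 6. *The conjugates of $\sigma$ generate a transitive subgroup of $G_k$.*

*Proof.* The orbits of this normal subgroup form a system of blocks. They give a factorization $Z\to W\to\mathcal G$, where $W$ is normal, finite over $\mathcal G$, and unramified over the generic point of $\mathcal C_k$. We must show that $W\to\mathcal G$ has degree one.

Take a generic $x$ and a generic line $C$ in the Grassmannian $\{\Lambda:x\in\Lambda\subset H_x\}$, which is the fibre of $Z$ over $x$. The curve $C$ maps isomorphically to a line of $\mathcal G$. It meets the ramification locus of $\rho$ only at generic points of $R_k$.

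The map $W\to\mathcal G$ is a local isomorphism at the images of these points, by construction. At the images of the other points of $C$ it has a local section, so it is again a local isomorphism because $W$ is normal. Hence $W\to\mathcal G$ has a holomorphic section over a neighbourhood of the line $\rho(C)$.

Through this section, a rational function on $W$ becomes meromorphic near $\rho(C)$, and so it is rational on all nearby lines. In a matrix chart of $\mathcal G$, lines have directions of rank one. The rank one matrices near a given one span the whole space. By Proposition 1(iii) the function is rational on $\mathcal G$. Thus $\mathbb C(W)=\mathbb C(\mathcal G)$. □

A transitive group generated by transpositions is the full symmetric group. Lemmas 5 and 6 therefore give the following result.

PROPOSITION 7. *If $\nu=1$, then $G_k=S_{\delta_k}$.*

## 4. The Exceptional Class of Quadratic Fractional Functions

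The aim of this section is to find a canonical form for the functions with $\nu\ge2$.

DEFINITION 8. The function $f$ is *exceptional* if $df$ is proportional to
$$d\left(\frac{Q}{b_0b_1}\right)+\frac{g(m^2)}{m^2}\,dm,\qquad m=\frac{b_1}{b_0},\tag{7}$$
where $Q$ is a nonsingular quadratic form on $V$, $b_0,b_1\in V^*$ are independent, and $g$ is a rational function of one variable which is not affine. Complex coefficients are allowed.

We first show that a second flex determines the shape of the third derivative.

LEMMA 9. *Suppose $\nu\ge2$. Then $\nu=2$. If $x,y$ are the two flexes of a generic line $\ell=x+\mathbb Cv$ of $\mathcal C_1$, then:*

(i) *(4) holds near $x$, with $\lambda(v)\ne0$;*

(ii) *when $y$ is fixed and $\ell$ varies among the lines with a flex at $y$, the point $x$ describes a manifold with tangent space*
$$\{u\in T_x:q(v,u)=\lambda(u)=0\}.$$

*Proof.* Put $x=0$, and let $y=sv$, $s\ne0$, be another of the $\nu$ flexes. On a line near $\ell$, the derivative of $f$ has exactly one critical point near $x$. Let $\Delta_x$ be the corresponding critical value. Its differential is the covector (3), so $\Delta_x=0$ is a reduced local equation of $\mathcal C_1$. The same holds for $\Delta_y$, and hence $\Delta_x/\Delta_y$ is a unit. The space
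$$P=\{u\in T_x:q(v,u)=0\}$$
is the common kernel of the right factors of (3). It is therefore the same at $x$ and at $y$.

For $u\in P$ consider the lines $t\mapsto tv+\varepsilon(t-s)u$, which pass through $y$. Writing arguments as subscripts, Taylor's formula gives
$$2\,\partial_tf\bigl(tv+\varepsilon(t-s)u\bigr)=c_{vvv}t^2-2s\,c_{vvu}\,t\varepsilon+(s^2c_{vuu}-2s\,q_{uu})\varepsilon^2+O(3).\tag{8}$$
The same expansion centred at $y$ has $s=0$, and shows that $\Delta_y=O(\varepsilon^3)$. Hence $\Delta_x=O(\varepsilon^3)$, which by (8) means
$$s\,(c_{vvv}c_{vuu}-c_{vvu}^2)=2\,c_{vvv}\,q_{uu}\qquad\forall u\in P.\tag{9}$$
As $q\ne0$ on $P$, this determines $s$. Thus $\nu=2$.

(i) Choose coordinates on $T_x$ in which $q(v,v)=2v_0v_\infty+\sum_{i=1}^{n-3}z_i^2$, and parametrize the isotropic directions by $v(z)=(1,z,-\frac12\sum z_i^2)$. The vectors $u_i=\partial_iv$ lie in $P$, with $q(u_i,u_j)=\delta_{ij}$ and $\partial_i\partial_jv=-\delta_{ij}e_\infty$. For $\theta(z)=c_{vvv}^{1/3}$ we compute
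$$\theta^5\,\partial_i\partial_j\theta=2\,(c_{vvv}c_{vu_iu_j}-c_{vvu_i}c_{vvu_j})-\delta_{ij}\,c_{vvv}c_{vve_\infty}.$$
By (9), the Hessian of $\theta$ is a scalar matrix. Since $n-3\ge2$, the scalar is constant. So $\theta$ is a linear combination of $1$, the $z_i$ and $\sum z_i^2$. In other words, $\theta=\lambda(v(z))$ for a linear form $\lambda$, which is holomorphic in $x$. Then $c-\lambda^3$ vanishes on the irreducible cone $q=0$, and (4) follows.

(ii) The cone of isotropic vectors at $y$ has tangent space $P$ at $v$. By (8), the flex near $x$ has $t=\varepsilon s\,c_{vvu}/c_{vvv}$ to first order. By (4), $c_{vvu}/c_{vvv}=\lambda(u)/\lambda(v)$. The velocity of the flex is therefore $-s\bigl(u-v\lambda(u)/\lambda(v)\bigr)$, and these vectors fill $P\cap\ker\lambda$. □

The two flexes define a birational involution $\iota(x,\ell)=(y,\ell)$ of $R_1$. Fix a nonempty $\iota$-invariant Zariski open set $I\subset R_1$ on which Lemma 9 holds. It is a connected manifold. The next lemma reduces the problem to two variables.

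LEMMA 10. *Suppose $\nu=2$. On a nonempty open subset of $I$, the quadrics of Lemma 3 at $x$ and at $y$ coincide, and the forms $\pi_x,\pi_y$ span a constant plane $\langle b_0,b_1\rangle$. After rescaling,*
$$Q_x=Q_0-b_0^2\,B_x(b_1/b_0),\tag{10}$$
*where $Q_0$ is fixed and nonsingular and $B_x$ is a polynomial of degree at most 2. The derivatives of $Q_x$ span $\langle\pi_x^2,\pi_y^2\rangle$.*

*Proof.* We work near a point $(x,\ell)\in I$ with $x\in A$. There $c$ and $q$ are real, and $\lambda^3$ is uniquely determined by (4), because $q$ cannot divide a nonzero product of linear forms. So $\lambda$ is proportional to a real form. By (2), $q$ has rank $n-2\ge3$ on $\ker\lambda$, and this persists nearby.

*Step 1: the quadrics depend on two parameters.* By (5), the map $x\mapsto[Q_x]$ has rank one along the leaves. Differentiating $Q_x(X)=0$ shows that a derivative of $Q_x$ transversal to the leaf does not vanish at $X$, whereas $Q_x$ and $\pi_x^2$ do. So the map has rank two and its image is a surface $\mathcal M$. Its fibres are the integral manifolds of $\ker\lambda\subset T_x$.

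The function $f$ descends to $\mathcal M$. Its level curves there have tangent $\pi^2$ modulo $Q$, so $[\pi]$ descends as well. Each fibre is therefore an open part of the irreducible quadric $S=\{Q=\pi=0\}$. In particular, $[\pi_x]$ is intrinsically defined: it is the hyperplane spanned by the integral manifold through $x$.

*Step 2: $[Q_y]=[Q_x]$.* Apply Lemma 9(ii) with $x$ and $y$ exchanged. It shows that $[Q_y]$ does not change when $x$ is fixed and $\ell$ varies. So $[Q_y]$ is a function of $x$ alone. It is constant when $y$ is fixed, so its differential vanishes on the spaces in Lemma 9(ii). As $v$ varies, these span $\ker\lambda$. Hence $[Q_y]$ is constant when $x$ moves in $S$.

Each line $\ell$ has an isotropic direction at both $x$ and $y$, so it lies in both quadrics. As $x$ moves in $S$ and $v$ varies, these lines sweep out a Zariski dense subset of $\{Q_x=0\}$. Thus $[Q_y]=[Q_x]$.

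*Step 3: the structure equations.* Write $\pi=\pi_x$ and $\pi'=\pi_y$. They are independent, since $\pi'(Y)=0$ while $\pi(Y)\ne0$ by $\lambda(v)\ne0$. Let $s_2$ and $s_1$ be the functions on $\mathcal M$ induced by $f$ near $x$ and near $y$, respectively. Their level curves have the independent tangents $\pi^2$ and $\pi'^2$, so $s=(s_1,s_2)$ is a system of coordinates. After rescaling $\pi$ and $\pi'$,
$$\partial_1Q=a_1Q+\pi^2,\qquad\partial_2Q=a_2Q+\pi'^2.$$
Equality of the mixed derivatives expresses $(\partial_2a_1-\partial_1a_2)Q$ as a form of rank at most 4. The coefficient must vanish, and a further rescaling gives $a_1=a_2=0$. Then $\pi\,\partial_2\pi=\pi'\,\partial_1\pi'$. Hence, for some function $\kappa$,
$$\partial_1Q=\pi^2,\quad\partial_2Q=\pi'^2,\quad\partial_2\pi=\kappa\pi',\quad\partial_1\pi'=\kappa\pi.\tag{11}$$

*Step 4: the quadrics $D_s=\{Q=\pi=\pi'=0\}$ lie in $\Sigma$.* The subspace $H_x\cap\{\pi=\pi'=0\}$ is identified with $\ker\lambda$, and $Q$ restricts to a nonzero multiple of $q$ on it. So $D_s$ has rank at least 3 and is irreducible.

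Let $\mathcal S$ be the connected manifold of pairs $(s,z)$ with $z$ a smooth point of $\{Q(s)=\pi(s)=0\}$. Near $(s,x)$, the projection $e:\mathcal S\to\mathbb P^n$ is a local isomorphism and $e^*h\wedge ds_2=0$. By analytic continuation this identity holds on all of $\mathcal S$.

Suppose a smooth point $z$ of $D_s$ is not in $\Sigma$, and take a local function $f$ defining the leaves at $z$. Then $f\circ e$ depends only on $s_2$ near $(s,z)$. On the analogous manifold defined by $\pi'$, the pull-back of $f$ depends only on $s_1$. The two manifolds meet in
$$\mathcal D=\{(s,z):z\text{ is a smooth point of }D_s\},$$
which maps submersively to $\mathcal M$. So $f\circ e$ is locally constant. This is impossible, because the Jacobian of $e$ is not identically zero.

*Step 5: the plane is constant.* We have $\dim\mathcal D=n-1>\dim\Sigma$. So at every point $(s,z)\in\mathcal D$ there is a nonzero tangent vector $\alpha_1\partial_1+\alpha_2\partial_2$ along which $z$ is stationary. By (11),
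$$\alpha_1\,\partial_1\pi(z)=\alpha_2\,\partial_2\pi'(z)=0.$$
Thus $\partial_1\pi\cdot\partial_2\pi'$ vanishes on the irreducible quadric $D_s$. It follows that one of the conditions
$$\partial_1\pi\in\langle\pi,\pi'\rangle,\qquad\partial_2\pi'\in\langle\pi,\pi'\rangle$$
holds identically on $\mathcal M$.

The first says that the derivatives of $\pi_x$ along the leaf lie in $\langle\pi_x,\pi_y\rangle$. By Step 1 this is an intrinsic analytic condition on the connected manifold $I$. The second is its transform by $\iota$. Hence both hold. Together with (11), they show that $\langle\pi,\pi'\rangle$ is constant, and integration of (11) gives (10). □

LEMMA 11. *If $\nu\ge2$, then $f$ is exceptional.*

*Proof.* With the notation of Lemma 10, put $m=b_1/b_0$ and $r=Q_0/b_0^2$. The quadrics $S$ are the fibres of $(m,r)$, and the leaves satisfy an equation
$$dr=p(m,r)\,dm.$$
By (A2), $p$ is a rational function of $x$. It is constant on the irreducible generic fibres of $(m,r)$, so it is a rational function of $(m,r)$.

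By the order of contact in Lemma 3, the graph of $B_x$ is the osculating parabola of the integral curve through $(m,r)$:
$$B_x(t)=r+p\,(t-m)+\tfrac12(p_m+pp_r)(t-m)^2.$$
It also osculates the integral curve through the point $(m',r')$ which corresponds to $y$. By Lemma 10, $\partial_rB_x$ is a linear combination of $(t-m)^2$ and $(t-m')^2$. Comparing values and first derivatives at $t=m$ gives $p_r=2/(m-m')$. Using $r'=B_x(m')$, we obtain
$$m'=m-\frac2{p_r},\qquad r'=r+\frac{2p_m}{p_r^2}.\tag{12}$$
By symmetry, the rational map $J$ defined by (12) is an involution, and it is not the identity. A holomorphic involution is linearizable at a fixed point. So $J$ has no fixed point at which it is holomorphic with unipotent differential.

Suppose $p$ has a pole of order $j\ge1$ along a curve which is locally $r=\varphi(m)$, and put $\varepsilon=r-\varphi(m)$. Then $p_r$ has a pole of order exactly $j+1$, and $p_m$ one of order at most $j+1$. Hence $J=\mathrm{id}+O(\varepsilon^2)$, which is impossible. So $p$ is a polynomial in $r$.

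Suppose its degree in $r$ is at least 2, and put $\varepsilon=1/r$. Then (12) gives $m'=m+O(\varepsilon)$ and $\varepsilon'=\varepsilon+O(\varepsilon^2)$, which is again impossible.

Therefore $p$ is affine in $r$, and $m'$ depends on $m$ alone. The map $m\mapsto m'$ is a nontrivial Möbius involution. After a change of the basis $b_0,b_1$ it becomes $m'=-m$. In this basis $p_r=1/m$, so $p=r/m+\chi(m)$ with $\chi$ rational.

For any polynomial $B$ of degree at most 2, the function $B'(t)-B(t)/t$ is odd. For $B=B_x$ it takes the values $\chi(m)$ at $m$ and $\chi(-m)$ at $-m$. Thus $\chi$ is odd, and we may write $\chi(m)=-g(m^2)/m$. The form $(dr-p\,dm)/m$ is now (7). Finally, $g$ is not affine, since otherwise the leaves would be quadrics and the hypothesis of Lemma 4 would hold. □

It remains to compute the group of an exceptional function. Let $d\ge2$ be the degree of the plane curve which is the graph of $g$. Denote by $W(B_d)$ the group of signed permutations of $\pm m_1,\dots,\pm m_d$, and by $W(D_d)$ its subgroup with an even number of sign changes.

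PROPOSITION 12. *If $f$ is exceptional, then $\delta_k=2d$ and $W(D_d)\subseteq G_k\subseteq W(B_d)$.*

*Proof.* The form $Q$ has rank at least $n-3\ge k-1$ on $\{b_0=b_1=0\}$. Hence a generic $\hat\Lambda$ has a unique $Q$-orthogonal decomposition $\langle X_0,X_1\rangle\oplus\Lambda_0$, with $b_i(X_j)=\delta_{ij}$ and $\Lambda_0\subset\{b_0=b_1=0\}$. Moreover $\Lambda$ misses the line $\{QX\in\langle b_0,b_1\rangle\}$, which contains the zeros of (7).

Put $a_i=Q(X_i)$. By (7), the critical points are the points $X_0+mX_1$ with
$$g(m^2)+a_1m^2-a_0=0.\tag{13}$$
The decomposition makes $\mathcal G$ birational to a Grassmann bundle over the pairs $(X_0,X_1)$. The generic level sets of $Q(X_0)$ and $Q(X_1)$ are irreducible. So $\Lambda\mapsto(a_0,a_1)$ has irreducible generic fibres, and $G_k$ is the Galois group of (13) over $\mathbb C(a_0,a_1)$.

The roots are $\pm m_i$, where the $z_i=m_i^2$ are the abscissae of the points in which a generic line meets the graph of $g$. Thus $\delta_k=2d$ and $G_k\subseteq W(B_d)$. By Proposition 1(ii), $G_k$ maps onto $S_d$. Each transposition $(z_i\,z_j)$ lifts to an element of $G_k\cap W(D_d)$ fixing all $m_l$ with $l\ne i,j$.

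Let $N\subseteq\{\pm1\}^d$ be the kernel. The stabilizer of $z_1$ and $z_2$ is generated by $N$ and by such lifts with $i,j\ge3$. Its fixed field is $\mathbb C(z_1,z_2)$, where $z_1,z_2$ are algebraically independent. If $N$ contained only constant vectors, then $m_1m_2=\sqrt{z_1z_2}$ would lie in this field, which is false. So $N$ contains a nonconstant vector. Being invariant under $S_d$, it contains all even sign changes. □

We can now state the main result.

THEOREM 13. *Let $f$ satisfy* (A1) *and* (A2), *with $n\ge5$, and let $1\le k\le n-2$.*

(i) *If $f$ is not exceptional, the Galois group of the minimizer $x(\Lambda)$ is the full symmetric group $S_{\delta_k}$.*

(ii) *If $f$ is exceptional, then $\delta_k=2d\ge4$ does not depend on $k$, and the group is $W(B_d)$ or $W(D_d)$.*

*Proof.* Part (i) follows from Lemma 4, Proposition 7 and Lemma 11. Part (ii) is Proposition 12, whose proof uses only Definition 8. □

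REMARK 14. An exceptional function is locally a function of $u=Q/(b_0b_1)+\psi(m)$, where $\psi'(m)=g(m^2)/m^2$. If $f$ is rational, its level sets are algebraic. Then $\psi$ is algebraic with a rational derivative, hence rational, and it can be chosen odd. Moreover $f$ is a rational function of $(m,u)$ which does not depend on $m$. Sending $b_0=0$ to infinity gives the form (1).

No fibre of $u$ is a single hyperplane, so a polynomial is never exceptional. By Theorem 13(ii), neither is a function with $\delta_1\ne\delta_2$.

## 5. Closed Form Solutions in Optimization

Consider the problem
$$\min_{x\in S}f(x),\qquad S\subset A\text{ a polytope}.\tag{14}$$
Its solution is either a vertex or the point $x(\Lambda)$ for the affine hull $\Lambda$ of a face. An algebraic function can be written by radicals if and only if its Galois group is solvable, and by square roots if and only if the group is a 2-group. Here complex intermediate values are allowed. Theorem 13 gives at once the following criterion.

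COROLLARY 15. *Under the assumptions of Theorem 13:*

(i) *$x(\Lambda)$ can be written by radicals if and only if $\delta_k\le4$, or $f$ is exceptional and $\delta_k\in\{6,8\}$;*

(ii) *$x(\Lambda)$ can be written by square roots if and only if $\delta_k\le2$, or $f$ is exceptional and $\delta_k=4$.*

This also restricts algorithms and numerical instances.

COROLLARY 16. *Let the assumptions of Theorem 13 hold.*

(i) *Suppose the condition in Corollary 15(i) fails for some $k\le n-2$. Then no algorithm solves (14) for all polytopes, given by their real vertices, using finitely many arithmetic operations, comparisons and root extractions.*

(ii) *Suppose $f$ is a rational function with rational coefficients which is not exceptional. Then the rational subspaces $\Lambda$ for which $x(\Lambda)$ has Galois group $S_{\delta_k}$ over $\mathbb Q$ are dense in the domain of $x(\Lambda)$.*

*Proof.* (i) The $k$-simplices whose minimizer lies in their relative interior form a nonempty open set. An algorithm has countably many computation paths. By Baire's theorem one of them is followed on a nonmeagre subset. Hence $x(\Lambda)$ agrees with a branch of a fixed radical expression on an open set. The field generated by the vertex coordinates is purely transcendental over $\mathbb C(\mathcal G)$, so $G_k$ would be solvable.

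(ii) The Galois group over $\mathbb Q(\mathcal G)$ contains $G_k=S_{\delta_k}$. The claim follows from Hilbert's irreducibility theorem [14, Chapter 3]. □

The following examples show that the bounds are sharp and illustrate their use.

EXAMPLE 17. For $d\ge2$ consider, on the halfspace $x_1>0$, the strictly convex function
$$f(x)=\frac{1+x_1^2+\dots+x_n^2}{x_1}+x_1^{2d-1}.$$
The first term is a pseudoconvex quadratic fractional function of the kind studied in [5]. The sum is exceptional, and (13) reads
$$(2d-1)m^{2d}+a_1m^2-a_0=0.$$
For $d=4$ the minimizer has degree 8 and can be written by radicals. For $d=2$ it has degree 4 and needs only square roots.

EXAMPLE 18. Let $f$ be any polynomial of degree $D$ in $n\ge5$ variables which is strictly pseudoconvex on an open convex set, and whose partial derivatives have no common factor. Then $\delta_1=D-1$, and $G_1=S_{D-1}$ by Remark 14. So exact line search by radicals is possible if and only if $D\le5$.

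In particular, let $f=\sum x_i^D$ on the positive orthant, with $D\ge3$. Bézout's theorem gives $\delta_k=(D-1)^k$, and the group is symmetric for every $k\le n-2$. On a hyperplane $a^Tx=1$ with $a>0$, however, the minimizer is
$$x_i=\frac{a_i^{1/(D-1)}}{\sum_ja_j^{D/(D-1)}}.$$
It has degree $(D-1)^{n-1}$ and an abelian Galois group. Thus the restriction $k\le n-2$ cannot be removed.

EXAMPLE 19. Let $f=-\sum w_i\log x_i$, with $n\ge5$ and arbitrary fixed weights $w_i>0$. Let $\Lambda$ be real and generic. If $x$ is a complex critical point with imaginary part $y$, then $\sum w_iy_i/x_i=0$. Taking imaginary parts gives $y=0$. So the critical points are real, and there is exactly one in each bounded region cut on $\Lambda$ by the coordinate hyperplanes. Hence $\delta_k=\binom{n-1}{k}$. Since $\delta_1\ne\delta_2$, the weighted analytic centre has the full symmetric group for every choice of positive weights and every $1\le k\le n-2$.

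We have not treated $n=3,4$, functions whose level sets have identically degenerate curvature, or functions which do not satisfy (A2).
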